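\documentclass[10pt]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\f}{\mathbf{f}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{Aggregation of block Toeplitz systems, and linear-cost multigrid for banded block circulant and scalar Toeplitz matrices with arbitrary zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multigrid methods for multilevel matrices with $N$ block rows, generated by a nonnegative definite matrix-valued trigonometric polynomial whose determinant is not identically zero. We first determine which plain aggregation operators, with the same local space on every cubic aggregate, give a uniformly convergent two-grid method. There is a smallest such space, and its size is governed by the dimension of the singular set of the symbol. Next, for block circulant matrices on cubic grids of side $2^t$, we construct a V-cycle that reduces the energy error by a factor $\varepsilon$ in $O(N\log\log(1/\varepsilon))$ operations, with no assumption on the zeros. It yields a spectrally equivalent preconditioner of cost $O(N)$ for every scalar Toeplitz matrix in the class, with constants depending only on the degree and the number of variables. Finally, a smoothed aggregation from block to scalar, combined with block Jacobi, gives a uniformly convergent iteration of cost $O(N)$ for block Toeplitz matrices. This last result requires that the singular set contain no coordinate circle and that the symbol satisfy a local splitting condition. The splitting condition holds when all kernels have dimension at most one, and both conditions hold for every univariate symbol. Operation counts refer to exact arithmetic.
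\end{abstract}

65N55 (multigrid methods), 65F08 (preconditioners), 15B05 (Toeplitz matrices)

\section{Introduction}

This paper deals with multilevel block Toeplitz and block circulant systems whose symbol $\f$ is a nonnegative definite matrix-valued trigonometric polynomial with $\det\f\not\equiv0$. The ill-conditioning comes from the set $Z$ on which $\f$ is singular. We look for optimal methods: the convergence rate should not depend on the number $N$ of grid points, and an iteration should cost $O(N)$. In several variables this is not achieved by banded factorizations, nor, in general, by matrix algebra preconditioners \cite{NSV}. Even for circulant systems the FFT costs $O(N\log N)$.

For scalar symbols with isolated zeros, V-cycle optimality was proved in matrix algebras in \cite{AD,ADS}, under conditions linking the zeros to the grid transfer operators. Results for particular classes of Toeplitz matrices are given in \cite{CCS,CDS}, and methods for curves of zeros were proposed in \cite{FH}. The theory was extended to matrix-valued symbols in \cite{BDFF22,DFFSS}. An and Su \cite{AS} analysed a two-grid method that aggregates each block into one unknown. Our starting point is the work of Bolten, Donatelli, Ferrari and Furci \cite{BDFF24}. They consider a univariate symbol that is singular at one point, with kernel spanned by a vector $q$. For the circulant matrix they state that the prolongation $I\otimes q$ has the approximation property \cite[Theorem 5]{BDFF24}. They deduce that block Jacobi, followed by a scalar hierarchy, gives an optimal V-cycle.

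Our first aim is to find the exact form of that approximation theorem. Theorem \ref{thm:agg} characterizes the local spaces that work on cubic aggregates of side $m$, in any number of variables and for any set $Z$. There is a smallest one, and for $Z\ne\emptyset$ its dimension grows like $m^{\dim Z}$. It follows that the statement in \cite{BDFF24} is correct for zeros of order two, which include all the examples of that paper, but can fail for a zero of order four.

Our main aim is to obtain optimal methods without restricting the order or the shape of the zeros. For block circulant matrices on cubic grids of side $2^t$, Theorem \ref{thm:circ} needs no assumption on $Z$ or on the kernels. One V-cycle reaches accuracy $\varepsilon$ in $O(N\log\log(1/\varepsilon))$ operations. For scalar Toeplitz matrices of any size, Theorem \ref{thm:scalar} gives an $O(N)$ preconditioner whose condition number is bounded over all nonzero nonnegative symbols of a given degree. For block Toeplitz matrices, Theorem \ref{thm:main} recovers the strategy of \cite{BDFF24}, namely block Jacobi and a reduction to scalar problems, once $q$ is replaced by suitable trigonometric polynomials. It assumes two conditions, (H1) and (H2) below. They hold, for instance, when $Z$ is finite and the kernels are one-dimensional, in any number of variables and for zeros of any order. We are not aware of earlier linear-cost results in this generality.

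Several ingredients are classical. The role of the approximation property as a necessary condition is known from \cite{FVZ}. Aggregation spaces with this property can be computed from local eigenproblems when a Gram factorization is available \cite{KSA}. Smoothing the prolongation is the idea of \cite{VMB}. Our hierarchy is a variant of cyclic reduction \cite{BGN}, related to its approximate version \cite{Sw} and to semicoarsening \cite{Sch}. What we add is a scalar factor that makes the transfer operators polynomial while keeping the coarse space exact, so that short FFTs \cite{Sto} can apply them. Marching methods \cite{BR} also reach linear counts for some difference equations, but through exponentially growing recurrences. The localization of Toeplitz matrices is modelled on H\"ormander's inequality for compactly supported functions \cite{Hor} and on the averaging of symbols in \cite{Fef}.

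Section \ref{sec:pre} collects notation and preliminary facts. Section \ref{sec:main} contains the analysis. Plain aggregation is treated in Subsection \ref{ss:agg}, the circulant hierarchy in Subsections \ref{ss:transfer} and \ref{ss:cycle}, scalar Toeplitz matrices in Subsection \ref{ss:scalar}, and block Toeplitz matrices in Subsection \ref{ss:block}. Section \ref{sec:ex} presents examples, and Section \ref{sec:concl} discusses what remains open.

\section{Multigrid tools for structured matrices}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A^2=x^HAx$ for $A\ge0$. The letters $c,C$ denote positive constants that do not depend on the matrix size, and $X\asymp Y$ means $cY\le X\le CY$. An arithmetic operation, a comparison, or the evaluation of an elementary function counts as one operation.

For $A>0$, a full rank prolongation $P$ and a post-smoother with iteration matrix $V$, the two-grid iteration matrix is
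\[
{\rm TGM}=V\left(I-P(P^HAP)^{-1}P^HA\right).
\]

\begin{theorem}[\cite{RS}]\label{thm:RS}
Suppose that $a_{\rm post},\gamma>0$ satisfy, for all $x$,
\begin{align}
\|Vx\|_A^2&\le\|x\|_A^2-a_{\rm post}\|Ax\|^2,\label{eq:smooth}\\
\min_y\|x-Py\|^2&\le\gamma\|x\|_A^2.\label{eq:approx}
\end{align}
Then $\|{\rm TGM}\|_A^2\le1-a_{\rm post}/\gamma$.
\end{theorem}

Inequality \eqref{eq:approx} is the approximation property. We also need the basic lemma on additive methods, see \cite{Xu}.

\begin{lemma}\label{lem:add}
Let $A,M_j>0$. Suppose that $\|\sum_jX_jv_j\|_A^2\le C_1\sum_j\|v_j\|_{M_j}^2$ for all $v_j$, and that every $x$ can be written as $\sum_jX_jv_j$ with $\sum_j\|v_j\|_{M_j}^2\le C_0\|x\|_A^2$. Then $G=\sum_jX_jM_j^{-1}X_j^H$ satisfies $C_0^{-1}A^{-1}\le G\le C_1A^{-1}$.
\end{lemma}
\begin{proof}
The decomposition gives $|y^Hx|^2\le C_0\|y\|_G^2\|x\|_A^2$, and $x=A^{-1}y$ proves the lower bound. The choice $v_j=M_j^{-1}X_j^Hy$ gives $\|Gy\|_A^2\le C_1\|y\|_G^2$. Since $\|y\|_G^2\le\|y\|_{A^{-1}}\|Gy\|_A$, the upper bound follows.
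\end{proof}

\subsection{Multilevel block circulant and block Toeplitz matrices}

Let $\f(\theta)=\sum_{k\in\Z^s}\hat\f_k\e^{\iota k\cdot\theta}$, with $\iota^2=-1$, be a $d\times d$ trigonometric polynomial on $\mathbb T^s=(\mathbb R/2\pi\Z)^s$. It has degree at most $r$ if $\hat\f_k=0$ for $\|k\|_\infty>r$. We always take $r\ge1$. We call $\f$ \emph{admissible} if
\[
0\le\f(\theta)\le I\quad\text{for all }\theta,\qquad \det\f\not\equiv0.
\]
The upper bound is only a scaling, and it implies $\f\ge(\det\f)I$. We put $Z=\{\theta:\det\f(\theta)=0\}$.

Integrals over $\mathbb T^s$ are normalized. For $x\in\ell^2(\Z^s;\C^d)$ we set
\[
\hat x(\theta)=\sum_kx_k\e^{\iota k\cdot\theta},\qquad \|x\|_\f^2=\int\hat x^H\f\hat x.
\]
The convolution $L(\f)$ multiplies $\hat x$ by $\f$, and $S^k$ is the shift by $k$. For $n=(n_1,\dots,n_s)$ let $\Omega_n=\prod_i\{1,\dots,n_i\}$ and $N=n_1\cdots n_s$. The Toeplitz matrix $T_n(\f)=[\hat\f_{j-k}]_{j,k\in\Omega_n}$ is the restriction of $L(\f)$ to $\Omega_n$. The circulant matrix $\mathcal C_n(\f)$ is the same convolution on $\prod_i\Z/n_i\Z$. The same notation is used for rectangular symbols.

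Vectors on $\Omega_n$ are extended by zero, so that $x^HT_n(\f)x=\|x\|_\f^2$. For admissible $\f$ we have $T_n(\f)>0$, whereas $\mathcal C_n(\f)$ may be singular.

For $A=T_n(\f)$, the relaxed block Jacobi smoother is
\begin{equation}\label{eq:jacobi}
V=I-\omega D_B^{-1}A,\qquad D_B=I_N\otimes\hat\f_0,\qquad 0<\omega<\frac2\beta,\qquad \beta=\|\hat\f_0^{-1/2}\f\,\hat\f_0^{-1/2}\|_\infty.
\end{equation}
This is the range of $\omega$ found in \cite[Theorem 3]{BDFF24}. From $A\le\beta D_B$ we get
\[
\|Vx\|_A^2\le\|x\|_A^2-\omega(2-\omega\beta)\|Ax\|_{D_B^{-1}}^2.
\]
As $D_B\le I$, inequality \eqref{eq:smooth} holds with $a_{\rm post}=\omega(2-\omega\beta)$.

We use the Fej\'er--Riesz theorem in the following form. A scalar univariate trigonometric polynomial $f\ge0$ of degree at most $r$ can be written as
\begin{equation}\label{eq:FR}
f(\theta)=|h(\e^{\iota\theta})|^2,\qquad h(z)=h_0\prod_{i=1}^r(1-\zeta_iz),\qquad|\zeta_i|\le1.
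\end{equation}
Finally, with $e_i$ the $i$th coordinate vector, we define
\[
\sigma_i(\f)=\min_\theta\max_t\,\det\f(\theta+te_i).
\]
This number is positive exactly when $Z$ contains no circle $\{\theta+te_i:t\in\mathbb R\}$.

\begin{lemma}\label{lem:trace}
Let $\f$ be admissible of degree at most $r$, and let $x$ have finite support in $\{k:k_i\ge1\}$. Then, for $m\ge1$,
\[
\sigma_i(\f)\sum_{k:\,k_i\le m}\|x_k\|^2\le(2m)^{2dr}\|x\|_\f^2.
\]
The same estimate holds after translating or reflecting the half-space.
\end{lemma}
\begin{proof}
First let $s=d=1$ and use \eqref{eq:FR}. Then $\|f\|_\infty\le4^r|h_0|^2$ and $\|x\|_f=\|h(S)x\|$. On the first $m$ entries $S$ acts as a nilpotent shift, so each $I-\zeta_iS$ has there an inverse of norm at most $m$. Hence $\|f\|_\infty\sum_{k\le m}|x_k|^2\le(2m)^{2r}\|x\|_f^2$.

In general, take the Fourier transform in the other variables and use $\f\ge(\det\f)I$. Apply the scalar bound to each component with the symbol $\det\f$, whose degree is at most $dr$.
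\end{proof}

\section{Aggregation and Block Smoothers: Convergence and Cost}\label{sec:main}

We begin with the two-grid method based on plain aggregation. We then build the optimal methods in three stages, each used in the next: block circulant, scalar Toeplitz and block Toeplitz matrices.

\subsection{Approximation Property of Plain Aggregation}\label{ss:agg}

Fix $m\ge1$, let all $n_i$ be multiples of $m$, and divide $\Omega_n$ into cubes of side $m$. We identify a vector $(w_k)_{k\in\{0,\dots,m-1\}^s}$ on one cube with the polynomial $\sum_kw_kz^k$, where $z_i=\e^{\iota\theta_i}$. These vectors form a Euclidean space $\mathcal P_m$ of dimension $dm^s$. Given a subspace $W\subseteq\mathcal P_m$, the prolongation $P_W$ places a basis of $W$ on every cube. The operator of \cite{BDFF24} corresponds to $m=1$ and $W={\rm span}\{q\}$. With $\mathcal R=\C[z_1,\dots,z_s]$, define
\[
\mathcal M=\{w\in\mathcal R^d:\ ww^H\le C_w\f\text{ on }\mathbb T^s\text{ for some }C_w\},\qquad W_m=\mathcal P_m\cap(\mathcal M\cap\mathcal P_m)^\perp.
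\]
The set $\mathcal M$ is closed under sums and under multiplication by elements of $\mathcal R$.

\begin{theorem}\label{thm:agg}
Let $\f$ be admissible and fix $\omega$ as in \eqref{eq:jacobi}. The following are equivalent.
\begin{itemize}
\item[(i)] $W\supseteq W_m$.
\item[(ii)] $P_W$ satisfies \eqref{eq:approx} for $A=T_n(\f)$, with $\gamma$ independent of $n$.
\item[(iii)] $P_W$ satisfies \eqref{eq:approx} for $A=\mathcal C_n(\f)$, with $\gamma$ independent of $n$.
\item[(iv)] For $A=T_n(\f)$ and the smoother \eqref{eq:jacobi}, $\sup_n\|{\rm TGM}\|_A<1$.
\end{itemize}
If $Z\ne\emptyset$, then $\dim W_m\asymp m^{\delta}$ as $m\to\infty$, where $\delta\le s-1$ is the dimension of the real algebraic set $Z$.
\end{theorem}
\begin{proof}
Condition (i) says that $W^\perp\subseteq\mathcal M$. The left-hand side of \eqref{eq:approx} is the sum of $|\langle x,S^kw\rangle|^2$, where $w$ runs over an orthonormal basis of $W^\perp$ and $k$ over the first points of the cubes. If $w\in\mathcal M$, then
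\[
\sum_{k\in\Z^s}|\langle x,S^kw\rangle|^2=\int|w^H\hat x|^2\le C_w\|x\|_\f^2.
\]
Thus (i) implies (ii). Replacing the integral by the mean over the Fourier grid gives (iii).

Assume (ii) or (iii), and let $w\in W^\perp$ be a unit vector. Any finitely supported $x$ can be translated into a large box, far from its boundary, where both matrices give the energy $\|x\|_\f^2$. Apply \eqref{eq:approx} to $m^s$ such translates, one for each residue class modulo $m$, and add. We obtain $\int|w^H\hat x|^2\le m^s\gamma\|x\|_\f^2$. Trigonometric polynomials are dense in $L^2$, so $ww^H\le m^s\gamma\f$. This is (i).

Theorem \ref{thm:RS} shows that (ii) implies (iv). Conversely, let $\|{\rm TGM}\|_A\le\varrho<1$. Given $x$, let $y$ be its Euclidean component orthogonal to the range of $P_W$. The coarse correction does not change $v=A^{-1}y$, so $v^HAVv\le\varrho\|v\|_A^2$. This means
\[
(1-\varrho)\|y\|_{A^{-1}}^2\le\omega\|y\|_{D_B^{-1}}^2\le C\|y\|^2.
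\]
Together with $\|y\|^2=y^Hx\le\|y\|_{A^{-1}}\|x\|_A$, it gives (ii).

For the last assertion consider the ideal
\[
\mathfrak a=\{g\in\mathcal R:\ g\mathcal R^d\subseteq\mathcal M\}=\{g\in\mathcal R:\ |g|^2\le C_g\lambda_{\min}(\f)\text{ for some }C_g\}.
\]
Its elements vanish on $Z$. Conversely, if $g$ vanishes on $Z$, the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} gives $|g|^{2\nu}\le C\det\f$ for some integer $\nu$, so $g^\nu\in\mathfrak a$. The complex variety of $\mathfrak a$ is therefore the Zariski closure of $Z$ in the variables $z$. Its dimension is $\delta$, because a real algebraic set has the dimension of its complex Zariski closure \cite[Section 2.8]{BCR}, and $\cos\theta_i+\iota\sin\theta_i$ identifies the complexified circle with $\C\setminus\{0\}$.

Let $H(t)$ and $H_{\mathfrak a}(t)$ be the dimensions of the images of the elements of total degree at most $t$ in $\mathcal R^d/\mathcal M$ and in $\mathcal R/\mathfrak a$. For large $t$, $H_{\mathfrak a}$ is a polynomial of degree $\delta$ \cite[Chapter 9]{CLO}. The module $\mathcal R^d/\mathcal M$ is a quotient of $(\mathcal R/\mathfrak a)^d$, and $g\mapsto(ge_1,\dots,ge_d)$ embeds $\mathcal R/\mathfrak a$ in $(\mathcal R^d/\mathcal M)^d$. Hence $H_{\mathfrak a}/d\le H\le dH_{\mathfrak a}$. The claim follows from $H(m-1)\le\dim W_m\le H(s(m-1))$.
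\end{proof}

Every admissible symbol thus has a uniformly convergent two-grid method with an arbitrarily small coarsening ratio. For the operator of \cite{BDFF24} the criterion takes a simple form.

\begin{corollary}\label{cor:q}
Let $\f$ be admissible, $Z=\{\theta_0\}$ and $\ker\f(\theta_0)={\rm span}\{q\}$, with $\|q\|=1$. Then $I_N\otimes q$ satisfies \eqref{eq:approx} uniformly in $n$ if and only if
\begin{equation}\label{eq:crit}
q^H\f q\le C\lambda_{\min}(\f)\quad\text{on }\mathbb T^s.
\end{equation}
This holds if $\lambda_{\min}(\f(\theta))\ge c\|\theta-\theta_0\|^2$ near $\theta_0$.
\end{corollary}
\begin{proof}
Write $v=\alpha q+v'$ with $v'\perp q$, and put $\tilde f=q^H\f q$ and $|v|_\f^2=v^H\f(\theta)v$. Condition (i) reads $\|v'\|\le C|v|_\f$, and \eqref{eq:crit} reads $\tilde f^{1/2}\|v\|\le C|v|_\f$. By compactness $\f$ is uniformly positive definite on $q^\perp$. Hence
\[
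|\alpha|\tilde f^{1/2}\le|v|_\f+\|v'\|,\qquad c\|v'\|\le|v|_\f+|\alpha|\tilde f^{1/2}.
\]
These inequalities prove the two implications. Finally, $\tilde f$ is smooth, nonnegative and zero at $\theta_0$, so $\tilde f=O(\|\theta-\theta_0\|^2)$.
\end{proof}

Section \ref{sec:ex} shows that \eqref{eq:crit} can fail.

\subsection{Grid Transfer Operators and Coarse Symbols}\label{ss:transfer}

In this subsection $\f$ is admissible of degree at most $r$, and
\begin{equation}\label{eq:setting}
\sigma_1(\f)\ge\sigma>0,\qquad n_1,\dots,n_s\text{ are powers of two},\qquad n_1=\max_in_i.
\end{equation}
The first condition will be removed by a change of variables. We fix $0<\varepsilon\le1/2$ and put $\Lambda=\ln\ln(8/\varepsilon)$, so that $\Lambda>1$. Constants depend only on $s,d,r,\sigma$.

Let $\rho$ be the least power of two with $\rho\ge r$. If $n_1<\rho$ the matrix has bounded order and is treated directly, so let $n_1=2^{\ell_{\min}}\rho$. We group $\rho$ consecutive hyperplanes $k_1={\rm const}$ into a \emph{slab}. Then $A_0=\mathcal C_n(\f)$ is the case $\ell=0$ of
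\begin{equation}\label{eq:tri}
(A_\ell x)_j=b_\ell x_{j-1}+a_\ell x_j+b_\ell^Hx_{j+1},\qquad j\in\Z/2^{\ell_{\min}-\ell}\Z.
\end{equation}
Here $a_\ell$ and $b_\ell$ are $\rho d\times\rho d$ trigonometric polynomials in $\phi=(\theta_2,\dots,\theta_s)$. They act on a slab as circulant matrices, which we denote by the same letters.

Exact cyclic reduction would use $a_\ell^{-1}$, which is not a polynomial. We multiply it by a scalar polynomial that is close to one and divisible by $\det a_\ell$. Define
\[
\mu_\ell=\left(4^{-\ell}\sigma\,(2^{\ell+2}\rho)^{-2dr}\right)^{\rho d},\qquad \nu_\ell=\left\lceil\mu_\ell^{-1}\ln(1/\varepsilon)\right\rceil,
\]
\begin{equation}\label{eq:omega}
\omega_\ell=1-(1-\det a_\ell)^{\nu_\ell},\qquad u_\ell=\adj(a_\ell)\sum_{i=0}^{\nu_\ell-1}(1-\det a_\ell)^i.
\end{equation}
Then $a_\ell u_\ell=\omega_\ell I$. The prolongation is
\[
(P_\ell y)_{2j}=\omega_\ell y_j,\qquad(P_\ell y)_{2j+1}=-u_\ell(b_\ell y_j+b_\ell^Hy_{j+1}).
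\]
Since $\omega_\ell$ is scalar, substitution in \eqref{eq:tri} gives the exact identity
\begin{equation}\label{eq:harm}
(A_\ell P_\ell y)_j=0\qquad\text{for all odd }j.
\end{equation}
Consequently $(P_\ell^HA_\ell P_\ell y)_j=\omega_\ell(A_\ell P_\ell y)_{2j}$. The Galerkin matrix $A_{\ell+1}=P_\ell^HA_\ell P_\ell$ therefore has the form \eqref{eq:tri}, with
\begin{equation}\label{eq:rec}
a_{\ell+1}=\omega_\ell\left(\omega_\ell a_\ell-b_\ell u_\ell b_\ell^H-b_\ell^Hu_\ell b_\ell\right),\qquad b_{\ell+1}=-\omega_\ell b_\ell u_\ell b_\ell.
\end{equation}

\begin{lemma}\label{lem:coarse}
For all $\ell$ and $\phi$,
\[
0<a_\ell\le I,\qquad\det a_\ell\ge\mu_\ell,\qquad1-\varepsilon\le\omega_\ell\le1.
\]
The degrees of $a_\ell,b_\ell,\omega_\ell,u_\ell$ are at most $Q_\ell$, where $\ln Q_\ell\le C(\ell+1)(\ell+\Lambda)$.
\end{lemma}
\begin{proof}
Fix $\phi$ and argue by induction on $\ell$. We have $a_0=T_\rho(\f(\cdot,\phi))\le I$, and \eqref{eq:rec} gives $a_\ell\le\omega_{\ell-1}^2a_{\ell-1}\le I$ for $\ell\ge1$.

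The formulas above also hold for finitely supported sequences indexed by $j\in\Z$, with $A_0=L(\f(\cdot,\phi))$. Let $y$ be equal to $v$ at $j=0$ and zero elsewhere, and put $x=P_0\cdots P_{\ell-1}y$. Then $v^Ha_\ell v=\|x\|_{\f(\cdot,\phi)}^2$. Moreover $x$ is supported in the slabs $|j|<2^\ell$, and $x_0=\omega_0\cdots\omega_{\ell-1}v$ has norm at least $2^{-\ell}\|v\|$. Lemma \ref{lem:trace}, in one variable and with $m=2^{\ell+1}\rho$, gives
\[
a_\ell\ge4^{-\ell}\sigma\,(2^{\ell+2}\rho)^{-2dr}I.
\]
Hence $\mu_\ell\le\det a_\ell\le1$, and $0\le1-\omega_\ell\le\e^{-\nu_\ell\mu_\ell}\le\varepsilon$.

If $a_\ell,b_\ell$ have degree at most $Q$, then $\omega_\ell,u_\ell,a_{\ell+1},b_{\ell+1}$ have degree at most $4\rho d\nu_\ell Q$. We can thus take $Q_\ell=r\prod_{i\le\ell}(4\rho d\nu_i)$, and $\ln\nu_i\le C(i+\Lambda)$.
\end{proof}

\subsection{V-cycle for Block Circulant Matrices}\label{ss:cycle}

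The smoother is block Jacobi on the odd slabs, with the function $\omega_\ell(\phi)$ as relaxation parameter. Given a right-hand side $g$ at level $\ell$, the V-cycle with zero initial guess computes $x=B_\ell g$ as follows.
\begin{enumerate}
\item If $\ell=\ell_{\min}$, return $A_\ell^\dagger g$, where $\dagger$ denotes the pseudoinverse.
\item Compute $y=B_{\ell+1}P_\ell^Hg$ recursively, and set $x=P_\ell y$.
\item For odd $j$, replace $x_j$ by $x_j+u_\ell(g-A_\ell x)_j$.
\end{enumerate}

\begin{proposition}\label{prop:cycle}
Under \eqref{eq:setting}, $B_0$ is Hermitian and
\begin{equation}\label{eq:ABA}
(1-\varepsilon)A_0\le A_0B_0A_0\le A_0.
\end{equation}
The set-up and one application of $B_0$ cost at most $CN\Lambda$ operations.
\end{proposition}
\begin{proof}
By \eqref{eq:harm}, $B_\ell=P_\ell B_{\ell+1}P_\ell^H+R_\ell$, where $R_\ell$ acts as $u_\ell$ on the odd slabs and as zero on the even ones. Thus $B_\ell$ is Hermitian.

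Since $\omega_\ell$ is invertible, every vector can be written as $x=v+P_\ell y$ with $v$ supported on the odd slabs. By \eqref{eq:harm}, $P_\ell^HA_\ell x=A_{\ell+1}y$, and $(A_\ell x)_j=a_\ell v_j$ for odd $j$. Therefore
\begin{align*}
x^HA_\ell x&=y^HA_{\ell+1}y+\sum_{j\text{ odd}}v_j^Ha_\ell v_j,\\
x^HA_\ell B_\ell A_\ell x&=y^HA_{\ell+1}B_{\ell+1}A_{\ell+1}y+\sum_{j\text{ odd}}v_j^H\omega_\ell a_\ell v_j.
\end{align*}
Lemma \ref{lem:coarse} gives $(1-\varepsilon)a_\ell\le\omega_\ell a_\ell\le a_\ell$. At the coarsest level $A_\ell B_\ell A_\ell=A_\ell$, so \eqref{eq:ABA} follows by induction.

Level $\ell$ has $dN2^{-\ell}$ unknowns. Its work consists of a bounded number of convolutions in the last $s-1$ variables, of degree at most $Q_\ell$. We apply them by the overlap-add method. Let $Q$ be the least power of two with $Q\ge Q_\ell$. In a direction with $n_i\le4Q$ we use a cyclic FFT of length $n_i$. In any other direction we cut the data into segments of length $2Q$, pad each with $Q$ zeros on both sides, use FFTs of length $4Q$, and add the overlapping outputs. This is exact and costs $O(\ln(4Q))$ per unknown. The total is at most
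\[
CN\sum_{\ell\ge0}2^{-\ell}(\ell+1)(\ell+\Lambda)\le C'N\Lambda.
\]
The coarsest problem is a circulant system on one slab. It costs $O((N/n_1)\ln(2N))$, which is $O(N)$ because $N\le n_1^s$.

At each level the transforms need the values of the symbols at no more than $N/n_1$ points $\phi$. At one point we run \eqref{eq:omega} and \eqref{eq:rec} from level $0$, computing $\omega_\ell$ by repeated squaring and $u_\ell$ as $\omega_\ell a_\ell^{-1}$. This costs $O((\ell+1)(\ell+\Lambda))$. The set-up thus costs $O((N/n_1)(\ell_{\min}+1)^3\Lambda)=O(N\Lambda)$.
\end{proof}

We now remove the condition on $\sigma_1$. Put $\kappa=dr+1$ and
\begin{equation}\label{eq:shear}
Uk=(k_1+\kappa k_2+\dots+\kappa^{s-1}k_s,\ k_2,\dots,k_s),\qquad\f^U(\theta)=\f(U^T\theta).
\end{equation}
The symbol $\f^U$ is admissible, and its degree is bounded in terms of $s,d,r$. If $\|k\|_\infty\le dr$ and $(Uk)_1=0$, then $k=0$, as one sees by reducing modulo successive powers of $\kappa$. So, for every $\phi$, the mean of $\det\f^U(\theta_1,\phi)$ over $\theta_1$ is the constant Fourier coefficient of $\det\f$. Hence
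\begin{equation}\label{eq:sigmaU}
\sigma_1(\f^U)\ge\int\det\f>0.
\end{equation}

\begin{theorem}\label{thm:circ}
Let $\f$ be admissible of degree at most $r$, let $n=(2^t,\dots,2^t)$ and $A=\mathcal C_n(\f)$. For $0<\varepsilon\le1/2$ there is a V-cycle $B$ such that
\[
\|(I-BA)x\|_A\le\varepsilon\|x\|_A\qquad\text{for all }x.
\]
Its set-up and one application cost at most $CN\ln\ln(8/\varepsilon)$ operations. The constant depends only on $s,d,r$ and on a positive lower bound for $\int\det\f$.
\end{theorem}
\begin{proof}
Since $\det U=1$, the map $k\mapsto Uk$ permutes $(\Z/2^t\Z)^s$ and transforms $A$ into $\mathcal C_n(\f^U)$. By \eqref{eq:sigmaU}, Proposition \ref{prop:cycle} applies. Let $\Pi$ be the orthogonal projector onto the range of $A$. Then \eqref{eq:ABA} gives $0\le\Pi-A^{1/2}BA^{1/2}\le\varepsilon\Pi$, and
\[
A^{1/2}(I-BA)x=(\Pi-A^{1/2}BA^{1/2})A^{1/2}x.\qedhere
\]
\end{proof}

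\begin{remark}
The norm of $u_\ell$ is at most $\mu_\ell^{-1}$, a fixed power of the coarse mesh size up to a constant. The degrees $Q_\ell$ are very large, but only their logarithms enter the cost. We have not tried to optimize them, and the gain over a full FFT is asymptotic.
\end{remark}

\subsection{Scalar Toeplitz Matrices}\label{ss:scalar}

Let $d=1$. In this subsection constants depend only on $s$ and $r$. We cover $\Omega_n$ by windows that shrink towards the boundary, and we solve a circulant problem with an averaged symbol on each window.

Consider first one variable. Fix an even function $\psi\in C^\infty(\mathbb R)$, given piecewise by elementary functions and supported in $[-1,1]$, with $\sum_{j\in\Z}\psi(t-j)^2=1$. For the integers $j$ with $2^{|j|}<2n$ set
\[
\chi_j(t)=\psi\Big(\log_2\frac t{n+1-t}-j\Big)\quad(0<t<n+1),\qquad R_j=2^{1-|j|}(n+1)>1,
\]
and extend $\chi_j$ by zero. Regarded as sequences on $\Z$, the windows have the following properties, where $\nabla=I-S$.
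\begin{itemize}
\item[(W1)] $\sum_j\chi_j^2=1$ on $\{1,\dots,n\}$, and $\sum_jR_j\le12n$.
\item[(W2)] $\chi_{-j}(k)=\chi_j(n+1-k)$, and $\chi_j$ is supported in $[1,R_j]$ for $j\le0$.
\item[(W3)] $|\nabla^p\chi_j|\le C_pR_j^{-p}$, and $|\hat\chi_j(t)|\le C_pR_j(1+R_j|t|)^{-p}$ for $|t|\le\pi$.
\item[(W4)] If the supports of $\chi_j$ and $\chi_{j'}$ are within distance $r$, then $|j-j'|\le2r+2$.
\end{itemize}
The first two follow from the definition. On the support of $\chi_j$ both $t$ and $n+1-t$ are at least $R_j/6$. This bounds the derivatives, and summation by parts completes (W3). For (W4), note that $\log_2(k/(n+1-k))$ changes by at most $2$ between consecutive integers.

In $s$ variables $j$ is a multi-index, and $\chi_j$ is the tensor product of the windows for $n_1,\dots,n_s$. We denote their scales by $R^{(1)},\dots,R^{(s)}$ and define
\[
f_j(\theta)=\text{mean value of }f\text{ on }\prod_{i=1}^s\left[\theta_i-1/R^{(i)},\,\theta_i+1/R^{(i)}\right].
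\]
This is a trigonometric polynomial with the same degree bound and the same integral as $f$. It is strictly positive if $f\ge0$ and $f\not\equiv0$.

\begin{lemma}\label{lem:hardy}
Let $f\ge0$ have degree at most $r$. For all $x$ supported in $\Omega_n$, and all $j$, $\theta$ and $t$,
\begin{align}
\sum_j\|\chi_jx\|_{f_j}^2&\le C\|x\|_f^2,\label{eq:hardy}\\
f(\theta+t)&\le Cf_j(\theta)\prod_{i=1}^s\left(1+R^{(i)}|t_i|\right)^{2r}.\label{eq:temper}
\end{align}
\end{lemma}
\begin{proof}
It suffices to treat $s=1$ with constants independent of $f$. Indeed, both inequalities can then be applied in one variable at a time, in the case of \eqref{eq:hardy} after a Fourier transform in the others. Each step preserves the nonnegativity and the degree of the symbol, and the support condition.

Use \eqref{eq:FR}. For $E\subseteq\{1,\dots,r\}$ let $h_E$ be obtained from $h$ by deleting the factors with index in $E$. From $|1-\zeta z\e^{\iota\tau}|\le|1-\zeta z|+|\tau|$ we get
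\begin{equation}\label{eq:fj}
f_j(\theta)\le2^r\sum_ER_j^{-2|E|}\,|h_E(\e^{\iota\theta})|^2.
\end{equation}
Put $y=h(S)x$, so that $\|y\|=\|x\|_f$. The sequence $h_E(S)x$ vanishes for $k\le0$. It is recovered from $y$ by solving $|E|$ recurrences of the form $v_k=\zeta v_{k-1}+y_k$, with $|\zeta|\le1$. For $E\ne\emptyset$ this gives $|(h_E(S)x)_k|\le k^{|E|-1}\sum_{i\le k}|y_i|$. Hardy's inequality $\sum_k(k^{-1}\sum_{i\le k}|y_i|)^2\le4\|y\|^2$ now yields
\begin{equation}\label{eq:hE}
\sum_{k\ge1}k^{-2|E|}\,|(h_E(S)x)_k|^2\le4\|x\|_f^2,
\end{equation}
and this is also true for $E=\emptyset$.

Next, iterating $(I-\zeta S)(\chi v)=\chi\,(I-\zeta S)v+\zeta\,(\nabla\chi)\,Sv$ gives
\[
h_E(S)(\chi_jx)=\sum_{F\cap E=\emptyset}\Big(\prod_{i\in F}\zeta_i\Big)(\nabla^{|F|}\chi_j)\,S^{|F|}h_{E\cup F}(S)x.
\]
Let $j\le0$, and let $K_j$ be the set of $k\ge1$ such that $\chi_j$ is nonzero at one of $k,\dots,k+r$. By (W2), $k\le R_j$ on $K_j$. Thus \eqref{eq:fj} and (W3) imply
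\[
\|\chi_jx\|_{f_j}^2\le C\sum_E\sum_{k\in K_j}R_j^{-2|E|}|(h_E(S)x)_k|^2\le C\sum_E\sum_{k\in K_j}k^{-2|E|}|(h_E(S)x)_k|^2.
\]
By (W4), each $k$ belongs to a bounded number of sets $K_j$. Summing and using \eqref{eq:hE} bounds the terms with $j\le0$ in \eqref{eq:hardy}. The others follow from the reflection $k\mapsto n+1-k$, $f(\theta)\mapsto f(-\theta)$.

For \eqref{eq:temper} write $R=R_j$. If $|\zeta|\le1$, then $|1-\zeta\e^{\iota\alpha}|\ge\pi^{-1}{\rm dist}(\alpha+\arg\zeta,2\pi\Z)$. Hence, for a set of $\tau\in[-1/R,1/R]$ of measure at least $1/R$, all the numbers $|1-\zeta_i\e^{\iota(\theta+\tau)}|$ are at least $1/(2\pi rR)$. For these $\tau$,
\[
|1-\zeta_i\e^{\iota(\theta+t)}|\le|1-\zeta_i\e^{\iota(\theta+\tau)}|+|t|+1/R\le C(1+R|t|)\,|1-\zeta_i\e^{\iota(\theta+\tau)}|.
\]
Square, multiply over $i$, and average over these $\tau$.
\end{proof}

\begin{theorem}\label{thm:scalar}
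For all $s$ and $r$ there is a constant $C$ with the following property. Let $f\ge0$, $f\not\equiv0$, be a scalar trigonometric polynomial of degree at most $r$ in $s$ variables. For every $n$ there is a Hermitian matrix $B$ with
\[
C^{-1}T_n(f)^{-1}\le B\le C\,T_n(f)^{-1},
\]
which can be set up and applied in at most $CN$ operations.
\end{theorem}
\begin{proof}
Scale $f$ so that $\sum_k|\hat f_k|=1$. Since $|\hat f_k|\le\hat f_0$, all the $f_j$ are admissible and $\int f_j\ge(2r+1)^{-s}$.

\emph{Local problems.} Fix $j$, order the coordinates so that $R^{(1)}$ is the largest scale, and take $U$ from \eqref{eq:shear} with $d=1$. The image under $U$ of the $r$-neighbourhood of the support of $\chi_j$ lies in a box with sides less than $C_2R^{(i)}$, for a constant $C_2\ge1$. Let $m_i$ be the least power of two with $m_i\ge C_2R^{(i)}$, and put $|m|=m_1\cdots m_s$. Then $m_1=\max_im_i$, and $k\mapsto Uk\bmod m$ is injective on that neighbourhood. Define
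\[
M_j=\mathcal C_m(f_j^U)>0,\qquad(X_jv)_k=\chi_j(k)\,v_{Uk\bmod m}\quad(k\in\Omega_n).
\]
By injectivity, $X_jX_j^Hx=\chi_j^2x$ and $\|X_j^Hx\|_{M_j}=\|\chi_jx\|_{f_j}$. So (W1) and \eqref{eq:hardy} give
\begin{equation}\label{eq:dec}
x=\sum_jX_j(X_j^Hx),\qquad\sum_j\|X_j^Hx\|_{M_j}^2\le C\|x\|_f^2.
\end{equation}

\emph{Upper bound.} Let $\eta$ run over the Fourier grid $\eta_i=2\pi l_i/m_i$, $0\le l_i<m_i$, and write $v_l=|m|^{-1}\sum_\eta\hat v(\eta)\e^{-\iota l\cdot\eta}$. Then
\[
\|v\|_{M_j}^2=\frac1{|m|}\sum_\eta f_j(U^T\eta)|\hat v(\eta)|^2,\qquad\widehat{X_jv}(\theta)=\frac1{|m|}\sum_\eta\hat v(\eta)\,\hat\chi_j(\theta-U^T\eta).
\]
We have $U^T\eta=(\eta_1,\kappa\eta_1+\eta_2,\dots,\kappa^{s-1}\eta_1+\eta_s)$ and $m_i\ge R^{(i)}$. Using (W3) with $p=2$, and summing first over $\eta_2,\dots,\eta_s$ and then over $\eta_1$, we find
\[
\frac1{|m|}\sum_\eta|\hat\chi_j(\theta-U^T\eta)|\le C.
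\]
Moreover, \eqref{eq:temper} and (W3) with $p=2r+2$ give $\int f(\theta)|\hat\chi_j(\theta-\xi)|\,d\theta\le Cf_j(\xi)$ for all $\xi$. By the Cauchy--Schwarz inequality,
\[
\|X_jv\|_f^2\le\frac C{|m|}\sum_\eta|\hat v(\eta)|^2\int f(\theta)|\hat\chi_j(\theta-U^T\eta)|\,d\theta\le C'\|v\|_{M_j}^2.
\]
Vectors whose supports are more than $r$ apart are orthogonal for the energy. Hence (W4) gives $\|\sum_jX_jv_j\|_f^2\le C\sum_j\|v_j\|_{M_j}^2$. With \eqref{eq:dec} and Lemma \ref{lem:add},
\[
T_n(f)^{-1}\asymp\sum_jX_jM_j^{-1}X_j^H.
\]

\emph{Cost.} By \eqref{eq:sigmaU}, Proposition \ref{prop:cycle} applies to $M_j$ with $\sigma=(2r+1)^{-s}$ and $\varepsilon=1/2$. It gives a V-cycle $B^{(j)}$ with $\frac12M_j^{-1}\le B^{(j)}\le M_j^{-1}$, at cost $O(|m|)$. Set $B=\sum_jX_jB^{(j)}X_j^H$. By (W1), the sum of $|m|$ over all windows is $O(N)$.
\end{proof}

\subsection{Convergence and Optimality for Block Toeplitz Matrices}\label{ss:block}

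We return to matrix-valued symbols and make two assumptions.
\begin{itemize}
\item[(H1)] $Z$ contains no coordinate circle, that is, $\sigma_i(\f)>0$ for $i=1,\dots,s$.
\item[(H2)] For each $\xi\in Z$ there is a $d\times d$ trigonometric polynomial $\p_\xi$, invertible at $\xi$, such that $\p_\xi^H\f\p_\xi\ge c\,\diag(\p_\xi^H\f\p_\xi)$ near $\xi$, for some $c>0$.
\end{itemize}
Here $\diag$ denotes the diagonal part. Condition (H1) holds whenever $Z$ is finite, and so for every admissible univariate symbol. The next lemma gives sufficient conditions for (H2). Eigenvalues are numbered in increasing order.

\begin{lemma}\label{lem:H2}
Let $\f$ be admissible, $\xi\in Z$ and $\nu=\dim\ker\f(\xi)$. Then (H2) holds at $\xi$ in each of the following cases:
\begin{itemize}
\item[(a)] $\lambda_\nu(\f)\le C\lambda_1(\f)$ near $\xi$, which is automatic if $\nu=1$;
\item[(b)] $s=1$.
\end{itemize}
\end{lemma}
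\begin{proof}
(a) If $\nu=d$, take $\p_\xi=I$. Otherwise choose an orthonormal basis whose last $\nu$ vectors span $\ker\f(\xi)$, and write
\begin{equation}\label{eq:schur}
\f=\begin{bmatrix}\f_{11}&\f_{12}\\ \f_{12}^H&\f_{22}\end{bmatrix},\qquad\p_\xi=\begin{bmatrix}I&-\adj(\f_{11})\f_{12}\\0&(\det\f_{11})I_\nu\end{bmatrix}.
\end{equation}
Since $\f_{11}(\xi)>0$, the matrix $\p_\xi$ is invertible near $\xi$. The product $\p_\xi^H\f\p_\xi$ is block diagonal. Its first block is $\f_{11}$, and its second block vanishes at $\xi$. By the min-max principle, the eigenvalues of the second block are comparable with $\lambda_1(\f),\dots,\lambda_\nu(\f)$ near $\xi$. In each block the largest eigenvalue is thus bounded by a constant times the smallest, which gives (H2).

(b) Apply symmetric Gaussian elimination over the rational functions of $\e^{\iota\theta}$. At each step choose as pivot a diagonal entry with the lowest order of vanishing at $\xi$. The Schur complements are nonnegative definite and have nonzero determinant. Their entries satisfy $|g_{ik}|^2\le g_{ii}g_{kk}$, so the multipliers are bounded near $\xi$ and have no pole there. We obtain a rational matrix $\p$, regular and invertible at $\xi$, such that $\p^H\f\p$ is diagonal. Multiply $\p$ by a common denominator that does not vanish at $\xi$.
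\end{proof}

We now define the method. For $\xi\in Z$ choose an open neighbourhood $O_\xi$ on which $\p_\xi$ is invertible and the inequality in (H2) holds. We shrink it so that the diagonal entries of $\p_\xi^H\f\p_\xi$ that are positive at $\xi$ stay bounded away from zero. Finitely many $O_\xi$ cover $Z$. Let $p_1,\dots,p_K$ be those columns of the corresponding matrices $\p_\xi$ whose value at $\xi$ lies in $\ker\f(\xi)$. The scalar coarse symbols are
\[
\tilde f_k=p_k^H\f p_k.
\]
They are nonnegative and not identically zero, since $\f>0$ almost everywhere. Let $\tilde B_k$ be the preconditioner of Theorem \ref{thm:scalar} for $T_n(\tilde f_k)$, and put
\[
G=\sum_{k=1}^KT_n(p_k)\,\tilde B_k\,T_n(p_k)^H.
\]
One iteration for $Ax=g$ consists of the coarse correction $x\leftarrow x+\alpha G(g-Ax)$, followed by one block Jacobi step. Under the hypotheses of \cite{BDFF24}, formula \eqref{eq:schur} gives $K=1$, with $p_1(\theta_0)$ a multiple of $q$.

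\begin{theorem}\label{thm:main}
Let $\f$ be admissible and satisfy (H1) and (H2), and let $A=T_n(\f)$. Then
\[
I+G\asymp A^{-1}.
\]
There is $\alpha_0>0$ such that, for every $\alpha\in(0,\alpha_0]$ and every $\omega$ as in \eqref{eq:jacobi},
\[
\sup_n\left\|(I-\omega D_B^{-1}A)(I-\alpha GA)\right\|_A<1.
\]
The set-up and each iteration cost $O(N)$ operations. All constants may depend on $\f$, but not on $n$.
\end{theorem}
\begin{proof}
Write $\Omega=\Omega_n$, and let $1_\Omega$ denote multiplication by its indicator function. We verify the hypotheses of Lemma \ref{lem:add} for $X_0=M_0=I$, $X_k=T_n(p_k)$ and $M_k=T_n(\tilde f_k)$.

\emph{Boundary terms.} By (H1) and Lemma \ref{lem:trace}, if $x$ is supported in a box, its entries in the outer $m$ layers have norm at most $Cm^{dr}\|x\|_\f$. The constant does not depend on the box. Hence, for a smooth matrix function $w$ and $x$ supported in $\Omega$,
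\begin{equation}\label{eq:leak}
\|1_{\Omega^c}L(w)x\|\le\sum_{l\in\Z^s}\|\hat w_l\|\,\|1_{\Omega^c}S^lx\|\le C\sum_l\|\hat w_l\|\,\|l\|_\infty^{dr}\,\|x\|_\f\le C_w\|x\|_\f.
\end{equation}

\emph{Upper bound.} Let $y$ be supported in $\Omega$ and $v=L(p_k)y$. Then $\|v\|_\f=\|y\|_{\tilde f_k}$, and $v$ is supported in a box that exceeds $\Omega$ by a bounded number of layers. The estimate for this larger box gives $\|1_{\Omega^c}v\|\le C\|v\|_\f$. Therefore
\[
\|T_n(p_k)y\|_A=\|v-1_{\Omega^c}v\|_\f\le C\|y\|_{\tilde f_k}.
\]
As $A\le I$ and $K$ is fixed, the first hypothesis of Lemma \ref{lem:add} follows.

\emph{Decomposition.} Choose smooth functions $\varphi_\xi$, compactly supported in the selected sets $O_\xi$, whose sum is one near $Z$. Expand
\[
I=\Big(1-\sum_\xi\varphi_\xi\Big)I+\sum_\xi\p_\xi\,(\varphi_\xi\p_\xi^{-1})
\]
into products of columns and rows. Let $w_k$ be the row that multiplies $p_k$, and collect all the other terms in a matrix $w_0$. These functions are smooth, and
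\begin{equation}\label{eq:split}
I=w_0+\sum_{k=1}^Kp_kw_k,\qquad\|w_0v\|^2+\sum_{k=1}^K\tilde f_k|w_kv|^2\le C\,v^H\f v\quad(v\in\C^d).
\end{equation}
To see the inequality, apply (H2) to the vector $\p_\xi^{-1}v$. This bounds the terms with $k\ge1$. It also bounds the contributions of the discarded columns $p$, for which $p^H\f p\ge c$ on $O_\xi$. Finally, $\f\ge cI$ on the support of $1-\sum_\xi\varphi_\xi$.

For $x$ supported in $\Omega$ and $k\ge1$, set $y_k=1_\Omega L(w_k)x$ and $z_k=1_{\Omega^c}L(w_k)x$. By \eqref{eq:leak} and \eqref{eq:split},
\[
\|z_k\|\le C\|x\|_A,\qquad\|y_k\|_{\tilde f_k}\le\|L(w_k)x\|_{\tilde f_k}+C\|z_k\|\le C'\|x\|_A.
\]
The remainder
\[
y_0=x-\sum_{k\ge1}T_n(p_k)y_k=1_\Omega\Big(L(w_0)x+\sum_{k\ge1}L(p_k)z_k\Big)
\]
satisfies $\|y_0\|\le C\|x\|_A$ for the same reasons. Lemma \ref{lem:add} and Theorem \ref{thm:scalar} now give $I+G\asymp A^{-1}$.

\emph{Convergence.} Choose $\alpha_0$ so that $\alpha_0G\le A^{-1}$ for all $n$. For an error $x$, put $x'=(I-\alpha GA)x$ and $\Delta=\alpha\|Ax\|_G^2$. Since $\alpha GAG\le G$, we have $\|x-x'\|_A^2\le\Delta$, and so $\|x'\|_A^2\le\|x\|_A^2-\Delta$. By \eqref{eq:smooth},
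\[
\|Vx'\|_A^2\le\|x\|_A^2-\Delta-a_{\rm post}\|Ax'\|^2.
\]
On the other hand, $A\le I$ gives $\|Ax\|^2\le2\|Ax'\|^2+2\Delta$. From $cA^{-1}\le I+G$ we then obtain
\[
c\|x\|_A^2\le\|Ax\|^2+\Delta/\alpha\le2\|Ax'\|^2+(2+1/\alpha)\Delta.
\]
Each iteration therefore removes a fixed fraction of $\|x\|_A^2$. The matrices $A$, $D_B^{-1}$ and $T_n(p_k)$ have $O(N)$ nonzero entries, and Theorem \ref{thm:scalar} bounds the remaining cost.
\end{proof}

\section{Examples}\label{sec:ex}

We illustrate the results on explicit symbols, omitting the scaling $\f\le I$. No numerical experiments are reported.

\subsection{A Zero of Order Four}

Consider
\[
\f(\theta)=\begin{bmatrix}1&\sin\theta\\ \sin\theta&2-2\cos\theta\end{bmatrix},\qquad\det\f(\theta)=(1-\cos\theta)^2.
\]
This symbol satisfies the hypotheses of \cite{BDFF24}, with $\theta_0=0$ and $q=(0,1)^T$. Its smallest eigenvalue behaves like $\theta^4/4$, while $q^H\f q=2-2\cos\theta$ has a zero of order two. So \eqref{eq:crit} fails.

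Explicitly, test \eqref{eq:approx} for $\mathcal C_n(\f)$ on the Fourier mode with frequency $\theta=2\pi/n$ and amplitude $(-\sin\theta,1)^T$. We obtain
\[
\gamma\ge\frac{\sin^2\theta}{(1-\cos\theta)^2}=\cot^2\frac\pi n.
\]
Theorems 2 and 5 of \cite{BDFF24}, on the order of the coarse symbol and on the approximation property, therefore need an additional hypothesis such as \eqref{eq:crit}. By Theorem \ref{thm:agg}, the two-grid method with $I\otimes q$ does not converge uniformly for $T_n(\f)$. Theorem \ref{thm:main} restores optimality with $p_1=(-\sin\theta,1)^T$ and $\tilde f_1=(1-\cos\theta)^2$.

\subsection{Degenerate Zeros and Hypersurfaces of Zeros}

For an integer $\nu\ge3$, the symbol
\[
f=(\sin\theta_2-\sin^2\theta_1)^2+(2-\cos\theta_1-\cos\theta_2)^\nu
\]
vanishes only at the origin. The zero has order $2$ along one axis, $4$ along the other, and $2\nu$ along a curve. For $s\ge2$ and $0<\tau<4s$, the squared Helmholtz symbol
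\[
f=\Big(2s-2\sum_{i=1}^s\cos\theta_i-\tau\Big)^2
\]
vanishes on a hypersurface. Theorem \ref{thm:scalar} applies to both, in the second case with constants independent of $\tau$.

Let now $f\ge0$ be any scalar trigonometric polynomial satisfying (H1), and let $g$ be any trigonometric polynomial. The block symbol
\[
\f=\begin{bmatrix}1&g\\ \bar g&|g|^2+f\end{bmatrix}
\]
is covered by Theorem \ref{thm:main}, with the single vector $p_1=(-g,1)^T$ and the coarse symbol $\tilde f_1=f$.

\section{Conclusions}\label{sec:concl}

We have characterized the plain aggregation spaces on cubic aggregates that give uniform two-grid convergence for an admissible symbol. We have also obtained linear-cost methods, with no condition on the zeros, for block circulant matrices on cubic dyadic grids and for scalar Toeplitz matrices of any size. For block Toeplitz matrices, smoothed aggregation and block Jacobi are optimal under (H1) and (H2). These conditions include the setting of \cite{BDFF24} and its extension to any number of variables and to finitely many zeros.

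Two questions remain. For block Toeplitz symbols in several variables that violate (H1) or (H2), we have proved uniform two-grid convergence, but not linear cost. Moreover, our constants are large and rounding errors have not been analysed. A practical implementation would need smaller degrees in \eqref{eq:omega} and a study in finite precision.

\end{document}
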